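# How Many Samples Does Model Reference Adaptive Search Need Without Mixing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Model Reference Adaptive Search (SMRAS) converges globally with geometrically growing sample sizes, provided a fixed fraction of its candidates comes from the initial distribution. We determine the cost of removing this mixing step, for normal models with exponential weights. Let the sample sizes follow a nondecreasing sequence $b_j$ of at least geometric growth. We show that convergence with probability one on all continuous coercive objectives with a unique maximizer holds if and only if $\sum_j j^{-2}\ln\ln b_j=\infty$. For objectives of Hölder order $\beta\in(0,2]$, the condition is $\limsup_j j^{-2/\beta}\ln b_j=\infty$. For geometric growth, an explicit ellipsoid decides, up to ties, which nondegenerate local maxima can trap the noise-free search. The failure results hold with exact observations, with or without parameter smoothing. The converse results assume smoothing, sufficiently accurate observations, and a reset of the model whenever no candidate comes near the elite threshold.

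**Keywords:** stochastic optimization, global optimization, adaptive importance sampling, lower bounds.

## 1. Introduction

Model-based optimization methods repeatedly sample candidates from a distribution and refit that distribution to the better ones. The distribution has to contract in order to locate an optimum, yet it must keep exploring for that optimum to be global.

Hu, Fu and Marcus address this tension in MRAS [10] and in its stochastic extension SMRAS [11]. At iteration $k$ they weight each candidate by the $k$th power of its performance divided by its sampling density. With exact expectations, this update converges globally without further exploration [10]. The implementable algorithms, however, sample from a mixture that gives weight $\lambda>0$ to the initial distribution. Under regularity conditions, Theorem 1 and Corollary 1 of [11] then give convergence with probability one (w.p.1), with sample sizes growing by a factor $\alpha>1$.

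Such mixtures are a standard safeguard in importance sampling [4, 8], and the annealing variant of Hu and Hu [9] retains one with a decreasing weight. Among methods without mixing, Costa, Jones and Kroese [3] give conditions on the smoothing parameters under which the discrete cross-entropy method generates an optimal solution. Andrieu et al. [1] analyze a related Gaussian iteration with exact expectations and prescribed variances. Dragomir, Portier and Priser [5] study exponentially weighted importance sampling averages as optimizers, and Chatterjee and Diaconis [2] determine the sample size for a single importance sampling step. We know of no earlier result that determines the sample sizes required by the unmixed MRAS recursion.

In this paper we find these sample sizes. For the algorithm of Section 2, global convergence is equivalent to the following conditions on the sequence $b_j$ of sample sizes.

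| Objectives (coercive, unique maximizer) | Necessary and sufficient condition |
|---|---|
| continuous | $\sum_j j^{-2}\ln\ln b_j=\infty$ |
| Hölder of order $\beta\in(0,2]$ | $\limsup_j j^{-2/\beta}\ln b_j=\infty$ |
| $C^2$, or $C^\infty$ | $\limsup_j j^{-1}\ln b_j=\infty$ |

Thus the theorem of [11] does not extend to $\lambda=0$ for any $\alpha$, and on continuous objectives the repair takes nearly doubly exponential sample sizes. These conditions play the role that Hajek's condition on cooling schedules [7] plays for simulated annealing. Sufficiency uses smoothing and a reset rule, while necessity uses neither.

The starting point is the classical fact that $N$ normal samples fill an ellipsoid of about $\sqrt{2\ln N}$ standard deviations [6]. We show that the free energy of the objective over this moving ellipsoid is increasing, up to summable errors, and that it gains a definite amount whenever the ellipsoid is thin. Conversely, we construct local peaks on which the model contracts fast enough to offset the growth of the sample size.

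Section 2 describes the algorithm. Section 3 contains the analysis and the main theorems. Section 4 gives examples, and Section 5 lists open questions.

## 2. SMRAS Without Mixing

Fix a dimension $n\ge1$. Let $\mathcal J$ be the class of continuous $J:\mathbb R^n\to\mathbb R$ that tend to $-\infty$ at infinity and have a unique maximizer $x^*$. Write $J^*=J(x^*)$.

For $0<\beta\le1$, let $\mathcal J_\beta$ consist of the locally $\beta$-Hölder members of $\mathcal J$. For $1<\beta\le2$, require instead a locally $(\beta-1)$-Hölder gradient. In both cases, for $x$ in a bounded set and $\|h\|\le1$,
$$J(x+h)+J(x-h)\ge 2J(x)-C_J\|h\|^\beta. \tag{1}$$

### 2.1. Algorithm Description

We use normal models and the performance function $e^{rz}$, as in the continuous experiments of [11]. The parameters are $r,\varepsilon>0$, a quantile parameter, a smoothing parameter $\upsilon\in(0,1)$, an initial mean $\mu_0$, a positive definite $\Sigma_0$, and integers $b_0,b_1,\dots$. Set $N_0=b_0$. Iteration $k=0,1,\dots$ has four steps.

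1. **Sampling.** Draw $N_k$ independent candidates $X_k^i$ from the density $f_k$ of $\mathcal N(\mu_k,\Sigma_k)$.

2. **Evaluation.** Estimate $J$ at each candidate by the average $\bar J_k$ of $M_k$ fresh observations.

3. **Threshold.** Select a point $X_k^*$ and the threshold $\bar\gamma_k=\bar J_k(X_k^*)$ by the quantile rule of [11]. We use only the following dichotomy.
   - In a *raise*, $X_k^*$ is a current candidate, $\bar\gamma_k\ge\bar\gamma_{k-1}+\varepsilon$, and $N_{k+1}=N_k$. Iteration 0 counts as a raise, with $\bar\gamma_{-1}=-\infty$.
   - Otherwise $X_k^*=X_{k-1}^*$ is evaluated afresh, and the sample size advances from $b_j$ to $b_{j+1}$.

4. **Update.** Let $\chi(y,\gamma)=\min\{1,(y-\gamma+\varepsilon)^+/\varepsilon\}$. Let $\pi_k$ be the distribution on the candidates with weights proportional to
$$e^{kr\bar J_k(x)}\,\chi(\bar J_k(x),\bar\gamma_k)/f_k(x).$$
With $m_k$ and $C_k$ its mean and covariance, set
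$$\mu_{k+1}=\upsilon m_k+(1-\upsilon)\mu_k,\qquad \Sigma_{k+1}=\upsilon C_k+(1-\upsilon)\Sigma_k. \tag{2}$$

Call an iteration *barren* if no candidate has an estimate of at least $\bar\gamma_k-\varepsilon/2$. In a barren iteration we replace Step 4 by a reset to $(\mu_0,\Sigma_0)$.

Apart from the absence of mixing, there are two differences from the smoothed algorithm of [11]. That algorithm takes $b_{j+1}=\lceil\alpha b_j\rceil$. It also has no reset, and keeps the current model when all weights vanish. Remark 1 explains which conclusions depend on the reset.

### 2.2. Assumptions

The following are in force throughout.

**Assumption 1.** *The sequence $b_j$ is nondecreasing, $b_0>2n$, and $\liminf_j j^{-1}\ln b_j>0$.*

**Assumption 2.** $\sum_{k\ge1} b_k\sup_x P(|\bar J_k(x)-J(x)|>1/k)<\infty$.

Assumption 2 holds for exact observations. Under the uniform law of large numbers assumed in [11], it holds whenever $M_k$ grows fast enough.

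We call the algorithm *globally convergent* on a class if $(\mu_k,\Sigma_k)\to(x^*,0)$ w.p.1 for every objective in the class and all observations satisfying Assumption 2.

## 3. Convergence Analysis

Let $\mathcal F_k$ be the history before iteration $k$, and let $\sigma_k^2$ be the smallest eigenvalue of $\Sigma_k$. Put
$$R_k=\sqrt{2\ln N_k},\qquad |x|_k=\|\Sigma_k^{-1/2}(x-\mu_k)\|.$$
The positive constants $c,C$ do not depend on $k$ and may change between occurrences. For $\delta>0$, the normal tail bound gives
$$P\big(\max_i|X_k^i|_k>(1+\delta)R_k\mid\mathcal F_k\big)\le CR_k^nN_k^{-2\delta}. \tag{3}$$

### 3.1. The Visible Region

By Assumption 2 and the Borel–Cantelli lemma, all estimation errors at iteration $k$ are eventually at most $1/k$. Every late raise therefore increases $J(X_k^*)$ by at least $\varepsilon/2$, so there are finitely many raises.

Let $\Omega_K$ be the event that no iteration $k\ge K$ has a raise or an error above $1/k$. The union of the events $\Omega_K$, $K\ge1$, has probability one. In Sections 3.1 and 3.2 we fix $K$, condition on $\mathcal F_K$, and prove statements w.p.1 on $\Omega_K$. Constants may depend on $\mathcal F_K$. Bounds conditional on $\mathcal F_k$ are made on the event that iterations $K,\dots,k-1$ conform to $\Omega_K$.

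On $\Omega_K$ we have $N_k=b_{k-j}$ for a fixed $j$. Hence $N_k\ge e^{ck}$ and $R_k\ge c\sqrt k$. Adding a constant to $J$ does not affect the search, so we normalize $J(X_{K-1}^*)=\varepsilon$. Then $|\bar\gamma_k-\varepsilon|\le1/k$.

Let $B_0$ be a closed ball containing $\mu_0$, $\mu_K$ and $\{J\ge-2\}$. Let $B$ be the concentric ball whose radius is larger by 1. For $k\ge K$, all candidates of positive weight lie in $B_0$. Consequently $\mu_k\in B_0$ and $\Sigma_k\preceq CI$.

Choose $\tau\in(0,1)$ so that $J$ varies by at most $\varepsilon/8$ between points of $B$ at distance at most $\tau\operatorname{diam}B$. Choose $\delta,a\in(0,1)$ with
$$(1+\delta)\max\{1-\tau,\sqrt{1-\upsilon}\}<a. \tag{4}$$
The constant $a$ may be taken arbitrarily close to 1.

Put $E_k(t)=\{x\in B:|x|_k\le tR_k\}$, and call $V_k=E_k(a)$ the *visible region*. Write $|U|=\operatorname{vol}(U)/\operatorname{vol}(B)$, and define the measures
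$$G_k(U)=\frac1{\operatorname{vol}B}\int_{U\cap B}e^{krJ(x)}dx,\qquad 
\hat G_k(U)=\frac1{N_k\operatorname{vol}B}\sum_{i:\,X_k^i\in U\cap B}\frac{e^{krJ(X_k^i)}}{f_k(X_k^i)}.$$
If $U$ is determined by $\mathcal F_k$, then $E[\hat G_k(U)\mid\mathcal F_k]=G_k(U)$. Finally, set
$$Z_k=G_k(V_k),\qquad T_k=\hat G_k(B),\qquad \ell_k=\max_{V_k}J,\qquad A=\{J\ge\varepsilon/8\}.$$

If $x$ attains $\ell_k$ and $0<t<1$, the convex set $V_k$ contains $(1-t)x+tV_k$. Taking $t$ small and using the uniform continuity of $J$ on $B$, we obtain
$$Z_k\ge|V_k|\,e^{kr\ell_k-o(k)}, \tag{5}$$
where the $o(k)$ term does not depend on the current model.

We also use a standard maximal inequality [12, Theorems 2.6.7 and 2.14.1], which applies because ellipsoids form a Vapnik–Chervonenkis class. For i.i.d. points $X^i\in\mathbb R^n$ and square-integrable $h\ge0$,
$$E\sup_{D}\Big|\frac1N\sum_{i=1}^N(h1_D)(X^i)-E(h1_D)(X^1)\Big|\le C(n)\big(Eh(X^1)^2/N\big)^{1/2}, \tag{6}$$
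where $D$ ranges over $\mathbb R^n$ and all closed ellipsoids.

**Lemma 3.1.** *W.p.1 on $\Omega_K$, the following hold for all large $k$.*

*(a) Every candidate satisfies $|X_k^i|_k\le(1+\delta)R_k$.*

*(b) For all $D$ as in (6), $|\hat G_k(V_k\cap D)-G_k(V_k\cap D)|\le e^{-ck}Z_k$. In particular $T_k\ge Z_k/2$. The same error bound holds for the integral over $V_k$ of any fixed bounded measurable function.*

*(c) If iteration $k$ is not barren, then $G_k(V_k\setminus A)+\hat G_k(B\setminus A)\le e^{-ck}Z_k$, and every set $U$ satisfies*
$$c\big(\hat G_k(U)-e^{-ck}Z_k\big)\le T_k\,\pi_k(U)\le C\hat G_k(U). \tag{7}$$

*Proof.* Part (a) follows from (3) and Borel–Cantelli.

For (b), note that $V_k\supseteq\{|x|_k\le c\}$, because $\mu_k\in B_0$ and $\Sigma_k\preceq CI$. Thus $|V_k|\ge c\sqrt{\det\Sigma_k}$, and so $f_k\ge cN_k^{-a^2}/|V_k|$ on $V_k$. Let
$$h=1_{V_k}e^{krJ}/(f_k\operatorname{vol}B).$$
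Its conditional mean is $Z_k$, and (5) gives $h\le N_k^{a^2}e^{o(k)}Z_k$. Since $a<1$, the right side of (6) is at most $e^{-2ck}Z_k$ for some $c>0$. Markov's inequality and Borel–Cantelli prove the first claim. For a fixed bounded function, use Chebyshev's inequality in place of (6).

For (c), some candidate $X$ has $J(X)\ge\varepsilon/2-2/k$. By (a) and (4), the point $\mu_k+(1-\tau)(X-\mu_k)$ lies in $V_k$. Hence $\ell_k\ge\varepsilon/4$.

Convexity gives $|E_k(2)|\le(2/a)^n|V_k|$. On the $\mathcal F_k$-event $\{\ell_k\ge\varepsilon/4\}$, (5) therefore yields
$$G_k(E_k(2)\setminus A)\le C|V_k|e^{kr\varepsilon/8}\le e^{-2ck}Z_k.$$
Markov's inequality, Borel–Cantelli and (a) give the first claim in (c).

After a common rescaling, the weight of each candidate in Step 4 is at most $e^r$ times its weight in $\hat G_k$. On $A$ it is at least $e^{-r}/10$ times that weight. Since $\hat G_k(A)\ge T_k/2$, (7) follows. ∎

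### 3.2. The Free Energy

Define $\Phi_k=k^{-1}\ln Z_k$, which is at most $rJ^*$. If $U\subseteq V_{k+1}$ has positive volume, Jensen's inequality gives $G_{k+1}(U)/|U|\ge(G_k(U)/|U|)^{(k+1)/k}$. Hence
$$\Phi_{k+1}-\Phi_k\ \ge\ \frac1k\ln\frac{G_k(U)}{Z_k}+\frac{\ln(1/|U|)}{k(k+1)}. \tag{8}$$
The last term is nonnegative.

We prepare two choices of $U$ for a late iteration that is not barren. Define $\theta>0$ by $(1+\delta)\sqrt{1-\upsilon}=a-2\theta$, and let
$$D(t)=\{x:\|\Sigma_{k+1}^{-1/2}(x-m_k)\|\le t\}.$$
By (2), $m_k-\mu_{k+1}=(1-\upsilon)(m_k-\mu_k)$ and $\Sigma_{k+1}\succeq(1-\upsilon)\Sigma_k$. Lemma 3.1(a) then gives
$$|m_k|_{k+1}\le\sqrt{1-\upsilon}\,|m_k|_k\le(a-2\theta)R_k. \tag{9}$$
Since $R_{k+1}\ge R_k$, we have $B\cap D(2\theta R_k)\subseteq V_{k+1}$.

The first choice is $V_k\cap D(t)$. Since $\Sigma_{k+1}\succeq\upsilon C_k$, Markov's inequality gives $\pi_k(D(t)^c)\le n/(\upsilon t^2)$. By (7) and Lemma 3.1(b),
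$$\hat G_k(B\setminus D(t))+G_k(V_k\setminus D(t))\le CT_k/t^2+Ce^{-ck}Z_k. \tag{10}$$

The second choice handles the case where candidates outside $V_k$ carry most of the weight. Before sampling, partition $E_k(2)$ into at most $Q$ cells, each of diameter at most $\theta\sqrt{1-\upsilon}\,R_k$ in the norm $\|\Sigma_k^{-1/2}\cdot\|$. The number $Q$ is independent of $k$. Set
$$Y_k=1+\sum_{U}\hat G_k(U)/G_k(U),$$
where the sum is over cells of positive volume. Then $E[Y_k\mid\mathcal F_k]\le Q+1$.

By (10), $\hat G_k(D(\theta R_k))\ge T_k/2$. So some cell $U_k$ meeting $D(\theta R_k)$ has $\hat G_k(U_k)\ge T_k/(2Q)$. That cell lies in $D(2\theta R_k)$, and therefore
$$U_k\subseteq V_{k+1},\qquad G_k(U_k)\ge T_k/(2QY_k). \tag{11}$$

**Lemma 3.2.** *W.p.1 on $\Omega_K$, we have $\sum_k|\Phi_{k+1}-\Phi_k|<\infty$ and*
$$\sum_{k:\,V_{k+1}\ne B}\min\Big\{\frac1k,\frac{\ln R_k}{k^2}\Big\}<\infty. \tag{12}$$

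*Proof.* We show that, for large $k$,
$$\Phi_{k+1}-\Phi_k\ge c\min\Big\{\frac1k,\frac{\ln R_k}{k^2}\Big\}1\{V_{k+1}\ne B\}-CY_kk^{-5/4}. \tag{13}$$
This suffices, because $\sum_kY_kk^{-5/4}$ has finite expectation and $\Phi_k$ is bounded above.

If $V_{k+1}=B$, apply (8) with $U=B$. This covers all late barren iterations, since a reset gives $V_{k+1}=B$ once $R_{k+1}$ is large. Suppose now that $V_{k+1}\ne B$. Then $\sigma_{k+1}\le C/R_k$.

If $T_k>k^{1/4}Z_k$, apply (8) to $U_k$. By (11) and the inequality $\ln x\ge1-1/x$,
$$\Phi_{k+1}-\Phi_k\ge(1-2QY_kk^{-1/4})/k.$$

If $T_k\le k^{1/4}Z_k$, take $U=V_k\cap D(\sqrt{R_k})$. By (10), $G_k(U)\ge(1-Ck^{-1/4})Z_k$. The set $U$ lies in $B$ and in a slab of width $2\sigma_{k+1}\sqrt{R_k}$, so $|U|\le CR_k^{-1/2}$. Again (8) gives (13). ∎

**Lemma 3.3.** *Let $J\in\mathcal J_\beta$. There is $\kappa>0$ with the following property. If $\mathcal I$ is a set of positive integers determined by $\mathcal F_K$ and $\sum_{k\in\mathcal I}1/k=\infty$, then w.p.1 on $\Omega_K$,*
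$$\sigma_{k+1}>\kappa k^{-1/\beta}\quad\text{for infinitely many }k\in\mathcal I.$$

*Proof.* Put $y_0=2(Q+1)$. We claim that, for a suitable $\kappa$ and all large $k$,
$$Y_k\le y_0\ \text{ and }\ \sigma_{k+1}\le\kappa k^{-1/\beta}\quad\Longrightarrow\quad\Phi_{k+1}-\Phi_k\ge1/k. \tag{14}$$
A late iteration with such a small $\sigma_{k+1}$ is not barren. If $T_k\ge2eQy_0Z_k$, then (8) and (11) prove (14).

Otherwise, (10) and Lemma 3.1(c) provide a constant $t$ for which $U=V_k\cap D(t)\cap A$ has $G_k(U)\ge Z_k/2$. Take $C_J$ from (1) for $x\in B_0$, and set
$$q=\lceil e^{1+rC_J/2}\rceil,\qquad\kappa=1/(3qt).$$
Let $v$ be a unit eigenvector of $\Sigma_{k+1}$ with eigenvalue $\sigma_{k+1}^2$. Put $h_j=3jt\sigma_{k+1}v$ for $1\le j\le q$, so that $\|h_j\|\le k^{-1/\beta}\le1$.

The set $U$ lies in $B_0$ and in a slab of width $2t\sigma_{k+1}$ orthogonal to $v$. Hence the $2q$ translates $U\pm h_j$ are disjoint and lie in $B\cap D(t+3qt)\subseteq V_{k+1}$. By (1) and the arithmetic–geometric mean inequality,
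$$G_k(U+h_j)+G_k(U-h_j)\ge2e^{-rC_J/2}G_k(U).$$
Summing over $j$ gives $G_k(V_{k+1})\ge eZ_k$, and (8) proves (14).

Markov's inequality gives $P(Y_k\le y_0\mid\mathcal F_k)\ge1/2$. The martingale series
$$\sum_{k\in\mathcal I}k^{-1}\big(1\{Y_k\le y_0\}-P(Y_k\le y_0\mid\mathcal F_k)\big)$$
is bounded in $L^2$, so it converges. Thus $\sum_{k\in\mathcal I}k^{-1}1\{Y_k\le y_0\}=\infty$. If the conclusion failed, (14) would contradict Lemma 3.2. ∎

**Lemma 3.4.** *W.p.1 on $\Omega_K$, if $V_k=B$ infinitely often, then only finitely many iterations are barren and $(\mu_k,\Sigma_k)\to(x^*,0)$.*

*Proof.* Along the iterations with $V_k=B$, (5) gives $\Phi_k\to rJ^*$. By Lemma 3.2 the whole sequence has this limit.

Let $O\subseteq\{J>J^*-\varepsilon/4\}$ be an open ball about $x^*$. Then $\sup_{B\setminus O}J<J^*$. By Markov's inequality and Borel–Cantelli, eventually
$$\hat G_k(B\setminus O)\le k^2G_k(B\setminus O)=o(Z_k).$$
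Since $T_k\ge Z_k/2$, some candidate lies in $O$. As $J^*\ge\varepsilon$, late iterations are not barren, and (7) gives $\pi_k(O)\to1$.

The ball $O$ can be arbitrarily small, and $\pi_k$ is supported in $B_0$. Hence $(m_k,C_k)\to(x^*,0)$, and (2) completes the proof. ∎

### 3.3. Traps

In this subsection observations are exact, and we drop the normalization of Section 3.1. We also allow $\upsilon=1$ and any rule for barren iterations.

Let $O$ be a bounded open neighborhood of the origin on which $J\le J(0)=0$. Let $g_k$ be the probability density on $O$ proportional to $e^{krJ}$. Let $s_k=e^{-o(k)}$ be a nonincreasing sequence tending to zero, and write $S_k=\{\|x\|\le s_k\}$. We impose the following conditions for large $k$.

**T1.** $\sum_k g_k(S_k^c)<\infty$.

**T2.** The covariance of $g_k$ conditioned on $S_k$ is at least $k^{-2/3}s_k^2I$.

**T3.** $J$ varies by at most $1/k$ on the shell $k^{-1}s_k\le\|x\|\le k^{-1/3}s_k$.

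**T4.** There are $\eta>0$ and positive definite matrices $\Psi_k$ with $\Psi_{k+1}\succeq(1-o(1))\Psi_k$ such that
$$\int xx^Tg_k\,dx+k^2\Big(\int_{S_k^c}\|x\|^2g_k\,dx\Big)I\preceq\Psi_k$$
and
$$\{x:x^T\Psi_k^{-1}x\le2(1+\eta)\ln b_k\}\subseteq O.$$

**Lemma 3.5.** *Under T1–T4, there is an event of positive probability on which every candidate lies in $O$, no iteration is barren, and $(\mu_k,\Sigma_k)\to(0,0)$.*

*Proof.* The conditions imply $\Psi_k\to0$ and $\Psi_k\succeq(1-o(1))k^{-2/3}s_k^2I$. Call the state before iteration $k$ *trapped* if there has been no raise since iteration 0, the threshold lies in $(-\varepsilon/4,0]$, and
$$\sup_{x\in S_k}|x|_k^2\le k^{3/4},\qquad \Sigma_k+\mu_k\mu_k^T\preceq\sqrt{1+\eta}\,\Psi_k. \tag{15}$$

*Step 1: a trapped state persists.* In a trapped state, $N_k=b_{k-1}\ge e^{ck}$. Let $\hat g_k$ be the measure that gives each candidate $x$ the weight $g_k(x)/(N_kf_k(x))$. By (15), $f_k\ge e^{-o(k)}$ on $S_k$. By continuity of $J$ at the origin, $g_k\le e^{o(k)}$. Hence, outside an event of conditional probability at most
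$$Ce^{-ck}+g_k(S_k^c)+k^{-2}, \tag{16}$$
the following statements hold.

- All candidates lie in $O$. Indeed, (3) gives $|X_k^i|_k\le(1+\eta)^{1/8}R_k$, while (15) gives $\|\Psi_k^{-1/2}x\|\le(1+\eta)^{1/4}(1+|x|_k)$. Now apply T4.
- By Chebyshev's inequality, the moments of degree at most two of $\hat g_k$ and $g_k$ over $S_k$ differ by at most $e^{-ck}$.
- By Markov's inequality, $\hat g_k(S_k^c)\le1$ and $\int_{S_k^c}\|x\|^2d\hat g_k\le k^2\int_{S_k^c}\|x\|^2g_k\,dx$.

Since $J\le0$ on $O$, there is no raise. Some candidate lies in $S_k$, so the iteration is not barren. The factor $\chi$ is $1-o(1)$ on $S_k$ and at most 1 elsewhere. Errors of size $e^{-ck}$ are negligible compared with $k^{-2/3}s_k^2$. It follows that
$$\pi_k(S_k)\ge1/3,\qquad C_k+m_km_k^T\preceq(1+o(1))\Psi_k.$$
By (2) and the matrix convexity of $\mu\mapsto\mu\mu^T$,
$$\Sigma_{k+1}+\mu_{k+1}\mu_{k+1}^T\preceq\big(\upsilon+(1-\upsilon)\sqrt{1+\eta}+o(1)\big)\Psi_k\preceq\sqrt{1+\eta}\,\Psi_{k+1}.$$

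Let $m'$ and $C'$ be the mean and covariance of $\pi_k$ conditioned on $S_k$. Condition T2 gives $C'\succeq\frac12k^{-2/3}s_k^2I$. Moreover,
$$C_k\succeq\tfrac13\big(C'+(m'-m_k)(m'-m_k)^T\big).$$
Thus $\|C_k^{-1/2}(x-m_k)\|\le2\sqrt6\,k^{1/3}+\sqrt3$ for $x\in S_k$. The map $(y,\Sigma)\mapsto y^T\Sigma^{-1}y$ is jointly convex. So for $x\in S_{k+1}\subseteq S_k$ and large $k$,
$$|x|_{k+1}^2\le\upsilon\|C_k^{-1/2}(x-m_k)\|^2+(1-\upsilon)|x|_k^2\le k^{3/4}.$$
The next state is therefore trapped. Since (16) is summable, a state trapped at time $K$ stays trapped forever with probability tending to 1 as $K\to\infty$.

*Step 2: a trapped state can be reached.* Fix a large $K$. We prescribe the candidates of iterations $0,\dots,K-1$.

For $k\le K-2$, distribute them as evenly as possible among the $2n$ points $\pm t_ke_j$, where the $e_j$ are the coordinate vectors. Choose $0<t_k\le e^{-K}$ so small that these points lie in $O$, have $J>-\varepsilon/4$, and have individual weights within a factor 2 of each other. Then
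$$t_k^2I/(4n)\preceq C_k\preceq t_k^2I.$$
Consequently $\Sigma_{K-1}$ has condition number bounded independently of $K$, and $\|\mu_{K-1}\|+\|\Sigma_{K-1}\|\le Ce^{-cK}$.

At iteration $K-1$, distribute the candidates in the same way among the points
$$\mu_{K-1}\pm t\,\Sigma_{K-1}^{1/2}e_j,\qquad\text{where }\ t\,\|\Sigma_{K-1}^{1/2}\|=\tfrac12K^{-1/3}s_K.$$
These points have equal sampling density and lie in the shell of T3 for $k=K$. Their weights are therefore within a constant factor of each other. It follows that $\|\mu_K\|\le s_K$ and
$$cK^{-2/3}s_K^2I\preceq\Sigma_K\preceq\Sigma_K+\mu_K\mu_K^T\preceq\big(\tfrac14+o(1)\big)K^{-2/3}s_K^2I.$$
So (15) holds strictly at time $K$.

Near this configuration there are no barren iterations and no raises after iteration 0, and the state depends continuously on the candidates. The candidates have a positive joint density there. A trapped state is thus reached with positive probability. ∎

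### 3.4. Main Theorems

**Theorem 1.** *Under Assumptions 1 and 2, the algorithm of Section 2 is globally convergent on $\mathcal J$ if and only if*
$$\sum_{j\ge1}\frac{\ln\ln b_j}{j^2}=\infty. \tag{17}$$

*Proof.* Suppose (17) holds. On $\Omega_K$ we have $\sum_k k^{-2}\ln R_k=\infty$. We claim that also $\sum_k\min\{1/k,k^{-2}\ln R_k\}=\infty$. This is clear if eventually $\ln R_k\le k$. Otherwise, monotonicity shows that infinitely many blocks $[k,2k]$ each contribute at least $1/4$. By (12), $V_k=B$ infinitely often, and Lemma 3.4 applies.

Now suppose the series converges. We build a local peak from nested plateaus. For $i\ge1$, set
$$q_i=2^{3i/4}+2\ln\ln b_{2^{i+3}},\qquad \delta_i=e^{-(q_1+\dots+q_i)},\qquad h_i=\frac{nq_i}{r2^i},$$
and let $\delta_0=1$. Grouping (17) into dyadic blocks gives $\sum_iq_i2^{-i}<\infty$. Hence $\sum_ih_i<\infty$ and $\ln(1/\delta_i)=o(2^i)$. Also $\delta_{i+1}\le\delta_i/4$.

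Let $\zeta(t)=\min\{1,(2t-1)^+\}$, and define
$$J_0(x)=-\sum_{i\ge1}h_i\,\zeta(\|x\|/\delta_i)-(\|x\|-1)^+.$$
This function is continuous, and $J_0\le J_0(0)=0$. Let $O$ be the open unit ball. Choose a point $y$ and a smooth $\psi:\mathbb R^n\to[0,1]$, compactly supported outside $\bar O$, with $\psi(y)=1$. Then
$$J(x)=(1-\psi(x))J_0(x)+\psi(x)(1-\|x-y\|^2) \tag{18}$$
belongs to $\mathcal J$, equals $J_0$ on $O$, and has $x^*=y$. It remains to verify T1–T4.

On the annulus $\delta_{i+1}<\|x\|\le\delta_i$ we have $J\le-\sum_{l>i}h_l$, with equality on the plateau $\delta_{i+1}\le\|x\|\le\delta_i/2$. Up to factors depending only on $n$, the integral of $e^{krJ}$ over either set equals
$$w_i=\delta_i^n\exp\Big(-kr\sum_{l>i}h_l\Big).$$
These quantities satisfy
$$w_{i-1}/w_i=\exp\big(nq_i(1-k2^{-i})\big). \tag{19}$$
Let $k_i$ be the first $k$ at which this ratio is at most $2^{-i/2}$. Then $k_i>2^i$ and $k_i/2^i\to1$. For large $i$, put $s_k=\delta_i$ when $k_i\le k<k_{i+1}$. Thus $s_k=e^{-o(k)}$.

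For such $k$, (19) gives $w_{l-1}/w_l\le1/4$ whenever $l<i$. Hence $g_k(S_k^c)\le Cw_{i-1}/w_i$. Summing a geometric series in $k$ gives
$$\sum_{k_i\le k<k_{i+1}}g_k(S_k^c)\le C2^{-i/2}(1+2^i/q_i)\le C2^{-i/4}.$$
This proves T1.

For the same $k$, we have $w_{i+1}/w_i<2^{(i+1)/2}$, and $w_l/w_{l-1}\le1/2$ for $l\ge i+2$. The $i$th plateau therefore carries at least a fraction $ck^{-1/2}$ of the mass of $S_k$. Radial symmetry gives T2. The shell in T3 lies within this plateau, so T3 holds.

For $2^i\le k\le2^{i+1}$, (19) bounds the mass outside the ball of radius $\delta_{i-1}$ by $Ce^{-q_{i-1}}$. Since $\delta_{i-1}^2\le e^{-q_{i-1}}$, we get
$$\int\|x\|^2g_k\,dx\le Ce^{-q_{i-1}}.$$
Take $\Psi_k=e^{-u_k}I$, where $u_k$ interpolates linearly between the values $u_{2^i}=q_{i-2}/2$. Then $u_{k+1}-u_k\to0$. The moment bound in T4 holds because $u_k\le q_{i-1}/2$ and $q_{i-1}\ge ck^{3/4}$. Finally,
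$$e^{-u_k}\ln b_k\le e^{-q_{i-2}/2}\ln b_{2^{i+1}}\to0,$$
so T4 holds with $\eta=1$. By Lemma 3.5, $\mu_k\to0\ne x^*$ with positive probability. ∎

**Theorem 2.** *Let $0<\beta\le2$. Under Assumptions 1 and 2, the algorithm of Section 2 is globally convergent on $\mathcal J_\beta$ if and only if*
$$\limsup_{j\to\infty}j^{-2/\beta}\ln b_j=\infty. \tag{20}$$
*If (20) fails for $\beta=2$, convergence fails on a $C^\infty$ objective.*

*Proof.* Suppose (20) holds. Work on $\Omega_K$, take $\kappa$ from Lemma 3.3, and let
$$\mathcal I=\{k:a\kappa R_kk^{-1/\beta}\ge\operatorname{diam}B\}.$$
Here $R_k^2=2\ln b_{k-j}$ is determined by $\mathcal F_K$. By (20) and monotonicity, $\mathcal I$ contains infinitely many blocks $[k,2k]$, so $\sum_{k\in\mathcal I}1/k=\infty$. Lemma 3.3 gives $V_{k+1}=B$ infinitely often, and Lemma 3.4 applies.

Suppose instead that $\ln b_k\le Ck^{2/\beta}$. Use (18) with $J_0(x)=-L\|x\|^\beta$ and $O$ the open unit ball. The resulting objective lies in $\mathcal J_\beta$, and it is $C^\infty$ when $\beta=2$.

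Put $s_k=k^{1/4-1/\beta}$. Rescaling gives
$$\int xx^Tg_k\,dx=(c_0+o(1))(Lk)^{-2/\beta}I,\qquad g_k(S_k^c)\le Ce^{-ck^{\beta/4}},$$
where $c_0>0$ does not depend on $L$. These estimates and symmetry give T1 and T2. On the shell in T3 we have $|J|\le Lk^{-1-\beta/12}$, so T3 holds. For large $L$, T4 holds with $\eta=1$ and $\Psi_k=2c_0(Lk)^{-2/\beta}I$. Lemma 3.5 completes the proof. ∎

The geometric sample sizes of [11] fall just short of (20) for $\beta=2$. In that case we can identify the traps of a given objective.

**Theorem 3.** *Suppose that Assumption 1 holds, observations are exact, and $j^{-1}\ln b_j\to\ln\alpha\in(0,\infty)$. Let $J\in\mathcal J$ be $C^2$, and let $x_0$ be a local maximizer with $H=-\nabla^2J(x_0)$ positive definite. Define*
$$\mathcal E=\{x:\ r(x-x_0)^TH(x-x_0)\le2\ln\alpha\}.$$

*(i) If $J<J(x_0)$ on $\mathcal E\setminus\{x_0\}$, then $(\mu_k,\Sigma_k)\to(x_0,0)$ with positive probability.*

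*(ii) If $J(y)>J(x_0)$ for some $y\in\mathcal E$, then this probability is zero.*

*Proof.* We may take $x_0=0$.

(i) Normalize $J(0)=0$. For small $\eta>0$, compactness gives $J(x)\le-c\|x\|^2$ on
$$O=\{x:rx^THx<2(1+\eta)^3\ln\alpha\}.$$
Take $s_k=k^{-1/4}$ and $\Psi_k=(1+\eta)(krH)^{-1}$. Then $g_k(S_k^c)\le Ce^{-c\sqrt k}$. By Laplace's method, both the second moment matrix of $g_k$ and its covariance conditioned on $S_k$ equal $(krH)^{-1}+o(1/k)$. On the shell in T3 we have $|J|\le Ck^{-7/6}$. Thus T1–T4 hold, and Lemma 3.5 applies.

(ii) By continuity we may take $y$ in the interior of $\mathcal E$. Use the setting of Section 3.1, with $a$ so close to 1 that
$$ry^THy<2a^2\ln\alpha.$$
Work on the part of $\Omega_K$ where $(\mu_k,\Sigma_k)\to(0,0)$. There are finitely many resets, and (2) gives $(m_k,C_k)\to(0,0)$. Lemma 3.1(c) gives $\pi_k(A)\to1$, so $0\in A$. Hence $y\in B_0$, and $\chi(J(\cdot),\varepsilon)$ is positive and continuous near the origin.

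By Lemma 3.3, $\sigma_k\ge\kappa k^{-1/2}$ infinitely often. Decrease $\kappa$ so that $\kappa^2I\preceq(\upsilon/2)(rH)^{-1}$. Fix a closed ball $O\subseteq B$ about the origin, of radius less than $a\kappa\sqrt{2\ln\alpha}$, on which the origin is the unique maximizer.

Consider a large $k$ with $\sigma_k\ge\kappa k^{-1/2}$. Then $O\subseteq V_k$. Since $\pi_k(O)\to1$, (7) and Lemma 3.1(b) give
$$G_k(O)\ge cZ_k. \tag{21}$$
Apply Lemma 3.1(b) to the functions $1_O\,\chi(J,\varepsilon)\,p$, where $p$ is a monomial of degree at most two. By (21) and Laplace's method, the covariance of $\pi_k$ conditioned on $O$ is $(krH)^{-1}+o(1/k)$. Therefore
$$C_k\succeq(1-o(1))(krH)^{-1}.$$
In particular $\sigma_{k+1}\ge\kappa(k+1)^{-1/2}$. By induction, these conclusions hold for all large $k$.

Now (2) gives $\Sigma_k\succeq(1-o(1))(krH)^{-1}$, so $y\in V_k$ eventually. By (5), $Z_k\ge|O|e^{krJ(y)-o(k)}$. This contradicts (21), because $G_k(O)\le e^{krJ(0)}$. ∎

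**Remark 1 (Resets and smoothing).** The events constructed in Lemma 3.5 contain no barren iteration, and that lemma allows $\upsilon=1$. So the necessity halves of Theorems 1 and 2, and Theorem 3(i), apply to the algorithm of [11] with $\lambda=0$, whether smoothed or not. Without resets, and with $\upsilon<1$, our proofs give the remaining conclusions on the event that only finitely many iterations are barren.

**Remark 2 (Vanishing mixing).** The failure results persist if candidates are drawn from, and weighted by, the density $\mathbf f_k=(1-\lambda_k)f_k+\lambda_kf_0$, where $\sum_k\lambda_kb_k<\infty$. In Step 1 of Lemma 3.5, add $\lambda_kb_k$ to (16) to exclude draws from $f_0$. Since $\lambda_k\le e^{-ck}$ eventually, the extra weight factor $f_k/\mathbf f_k$ is at most $1+o(1)$ everywhere and tends to 1 uniformly on $S_k$. It can therefore be absorbed into $\chi$. In Step 2, $\mathbf f_k$ is nearly constant on the prescribed points, so the same estimates hold.

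## 4. Examples

**A quartic.** Let $n=1$ and $J(x)=-Lx^2(x-1)(x-2)$ with $L>0$. The origin is a local maximizer with $H=4L$, and the better points form the interval $(1,2)$. Take $b_{j+1}=\lceil\alpha b_j\rceil$ and exact observations.

By Theorem 3, the model collapses onto the origin with positive probability if $\alpha<e^{2rL}$, and with probability zero if $\alpha>e^{2rL}$. The continuous experiments in [11] use $r=0.01$ and $\alpha=1.04$. With these values and no mixing, $L=2$ already gives a trap.

**Faster growth.** Suppose $\ln b_j\sim j^p$ with $p\ge1$. Then the algorithm is globally convergent on the smooth members of $\mathcal J$ exactly when $p>1$, and on the locally Lipschitz members exactly when $p>2$. No value of $p$ suffices for all of $\mathcal J$.

If instead $\ln\ln b_j\sim j/(\ln j)^p$, the algorithm is globally convergent on $\mathcal J$ exactly when $p\le1$.

## 5. Conclusions and Future Research

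The global convergence of SMRAS with normal models depends on its mixing step. Without that step, geometric sample growth explores only a fixed ellipsoid around a nondegenerate local maximum. Theorems 1 and 2 give the exact growth needed to restore global convergence.

We have not proved sufficiency for $\upsilon=1$, nor excluded infinitely many barren iterations when resets are omitted. Our lower bounds show that the failure probability is positive, but do not estimate it from a given initial model. It would also be useful to know how conditions (17) and (20) change for other exponential families.
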